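# Robinson's theorem for generic loads: plates and beams

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether Robinson's strong regularity holds generically in obstacle problems of order $2m$ in dimension $d$. The operator is polyharmonic plus a $\mathcal C^1$ lower-order term that need not be monotone. The obstacle is smooth and inactive at the boundary, and the load ranges over the dual of the energy space. For fourth-order problems in dimensions two and three, including the von Kármán plate, we prove a Sard–Smale theorem: for an open dense set of loads, the solutions in a given ball are finite in number and all strongly regular. The same holds in dimension one for every even order except four. For $m=\lfloor d/2\rfloor+2$, in particular for the beam, the theorem is false. We construct a linear problem and an open set of loads, each having a solution that is not strongly regular, in which the generic load has uncountably many solutions.

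**Keywords:** implicit function, strong regularity, variational inequality, obstacle problem, Sard–Smale theorem.

## 1. Regular loads

A set-valued mapping $F$ between Banach spaces is *strongly regular* at $\bar y$ for $\bar p\in F(\bar y)$ when there are neighborhoods $U$ of $\bar y$ and $V$ of $\bar p$ such that $p\mapsto F^{-1}(p)\cap U$ is a Lipschitz function on $V$. We use the theorem of Robinson (1980) in two forms, which are special cases of Theorem 2.1 and Corollary 2.3 in Dontchev (2003).

(I) *Let $P,Y$ be Banach spaces, let $T\in\mathcal L(Y,Y)$ be invertible, and let $h:P\times Y\to Y$ be Lipschitz near $(\bar p,\bar\xi)$, with $T\bar\xi=h(\bar p,\bar\xi)$. If the partial Lipschitz modulus satisfies $\|T^{-1}\|\operatorname{lip}_\xi h(\bar p,\bar\xi)<1$, then $p\mapsto\{\xi\mid T\xi=h(p,\xi)\}$ has a lipschitzian single-valued localization around $(\bar p,\bar\xi)$.*

(II) *If $f:X\to X^*$ is $\mathcal C^1$ and $N_C$ is the normal cone mapping of a closed convex set, then $f+N_C$ is strongly regular at $\bar y$ for $\bar p$ if and only if $f(\bar y)+\nabla f(\bar y)(\cdot-\bar y)+N_C$ is.*

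For Fredholm equations of index zero, Smale (1965) showed that the hypothesis of the classical inverse function theorem holds at all solutions when the right-hand side is generic. For Robinson's hypothesis there are finite-dimensional counterparts, due to Spingarn and Rockafellar (1979) for minimizers of nonlinear programs and to Drusvyatskiy, Ioffe and Lewis (2016) for semi-algebraic problems. The latter authors also point out that without some such structure the statement is false. Here we study the question for obstacle problems of higher order, which have no maximum principle.

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary, let $m>d/2$ be an integer, and let $X$ be a closed subspace with
$$H^m_0(\Omega)\subset X\subset H^m(\Omega)\cap H^1_0(\Omega).$$
Then $X$ is compactly embedded in $\mathcal C(\bar\Omega)$. We give $X$ an equivalent scalar product $\langle Ay,k\rangle$, where $A:X\to X^*$ satisfies
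$$\langle Ay,k\rangle=\int_\Omega y\,(-\Delta)^mk\qquad\text{for }k\in\mathcal C_c^\infty(\Omega).$$
The norms of $X$ and $X^*$ are written $\|\cdot\|$. The obstacle $\psi\in\mathcal C^\infty(\bar\Omega)$ is negative on $\partial\Omega$, and $C=\{y\in X\mid y\ge\psi\}$. For a *load* $p\in X^*$ we consider the variational inequality
$$F(y):=Ay+B(y)+N_C(y)\ni p \tag{1}$$
under the following assumption:

(B) *$B:X\to X^*$ is $\mathcal C^1$ and, for some $s$ with $\max\{1,d/2\}<s<\infty$, it maps bounded sets into bounded subsets of $L^s(\Omega)$.*

Here are two examples with $m=2$. The clamped von Kármán plate has $d=2$ and $B(y)=\kappa\Delta y+[\Delta^{-2}[y,y],y]$, where $[\cdot,\cdot]$ is the Monge–Ampère bracket. It satisfies (B) for $1<s<2$. Next, take $d\le3$ and minimize $\frac12\|y-y_d\|_{L^2}^2+\frac12\|c\|_{L^2}^2-\langle p,y\rangle$ subject to $-\Delta y+\beta(y)=c$, $y\in X=H^2\cap H_0^1$ and the state constraint $y\ge\psi$. If $\beta$ is smooth and $\beta(0)=0$, eliminating the control $c$ turns the stationarity condition into (1), with $s=2$.

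Definition 1.1 (regular load) *A load $p$ is $R$-regular when $F$ is strongly regular at $y$ for $p$ for every solution $y$ of (1) with $\|y\|\le R$. It is regular when it is $R$-regular for all $R>0$.*

Theorem 1.1 *Assume (B), and let either*

(a) *$m=2$ and $d\in\{2,3\}$, or*

(b) *$d=1$ and $m\ne2$.*

*Then for every $R>0$ the $R$-regular loads form an open dense subset of $X^*$, and each has finitely many solutions of norm at most $R$. In particular, the regular loads are residual. If $F^{-1}$ maps bounded sets into bounded sets, then the regular loads form an open dense set on which the number of solutions is finite and locally constant.*

The exception in (b) is necessary, and there is an exceptional order in every dimension.

Theorem 1.2 *Let $d\ge1$ and $m=\lfloor d/2\rfloor+2$. There are $\omega\in\mathcal C_c^\infty(\Omega)$ and a nonempty open set $\mathcal U\subset X^*$ such that, for $B(y)=\omega y$:*

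(a) *every $p\in\mathcal U$ has a solution $y$ such that $F^{-1}$ has no single-valued localization around $(p,y)$;*

(b) *for $p$ in a residual subset of $\mathcal U$, the solution set has the cardinality of the continuum and contains infinitely many local minimizers over $C$ of $\frac12\langle Ay+\omega y,y\rangle-\langle p,y\rangle$.*

Example 2.2 of Dontchev (2003) is a specially built zigzag whose inverse ceases to be single-valued near one point when a linear term is added. Theorem 1.2 shows that a beam over an obstacle behaves in this way for a whole open set of loads.

Section 2 reduces Theorem 1.1 to a differentiability property of $(A+N_C)^{-1}$. The main step is in Section 3: for a generic load, the contact set of a plate has zero capacity, and it still does after *any* $L^s$ function is added to the load. This is what lets us treat all solutions of (1) at once. Section 4 deals with $d=1$, and Section 5 with Theorem 1.2.

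## 2. A Sard theorem

Let $M=(A+N_C)^{-1}:X^*\to X$. This is the projection onto $C$ composed with $A^{-1}$, so it is Lipschitz with constant one. For $z\in X^*$ put
$$u_z=M(z)-\psi,\qquad \mu_z=AM(z)-z,\qquad Z(z)=\{x\mid u_z(x)=0\}.$$
The *contact set* $Z(z)$ is a compact subset of $\Omega$, and $\mu_z$ is a nonnegative measure whose support $S(z)$ lies in $Z(z)$. If $z_n\to z$, then $u_{z_n}\to u_z$ uniformly. Hence $Z(z_n)$ eventually lies in any given neighborhood of $Z(z)$, and $\mu_{z_n}\to\mu_z$ weakly as measures.

Pairing $A(M(z')-M(z))=z'-z+\mu_{z'}-\mu_z$ with $u_{z'}-u_z$ gives
$$\|M(z')-M(z)\|^2+\int u_{z'}\,d\mu_z+\int u_z\,d\mu_{z'}=\langle z'-z,M(z')-M(z)\rangle. \tag{2}$$

Definition 2.1 *We call $z$ a two-sided point when, for every $w\in X^*$, the two-sided limit*
$$M'(z;w)=\lim_{t\to0}\frac{M(z+tw)-M(z)}{t}$$
*exists in norm. We call $z$ a strict point when there is $D\in\mathcal L(X^*,X)$ such that the quotients*
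$$h_n=\frac{M(z_n+t_nw_n)-M(z_n)}{t_n},\qquad z_n\to z,\quad w_n\to w,\quad t_n\downarrow0, \tag{3}$$
*always converge weakly to $Dw$.*

Lemma 2.1 (a) *Every weak cluster point $h$ of the bounded sequence (3) vanishes on $S(z)$ and satisfies $\|h\|^2\le\langle w,h\rangle$. Moreover, $\langle Ah-w,k\rangle=0$ for every $k\in X$ vanishing near $Z(z)$.*

(b) *If $z$ is a two-sided point, then $S(z)=Z(z)$, and $\langle AM'(z;w)-w,k\rangle=0$ for every $w$ and every nonnegative $k\in X$ vanishing on $S(z)$.*

*Proof.* (a) The inequality follows from (2). On $S(z_n)$ we have $h_n=u_{z_n+t_nw_n}/t_n\ge0$, so (2) also gives $\int|h_n|\,d\mu_{z_n}\le t_n\|w_n\|^2$. Since a subsequence of $h_n$ converges uniformly to $h$, we get $\int|h|\,d\mu_z=0$. Finally, $Ah_n-w_n$ is a measure supported in $Z(z_n)\cup Z(z_n+t_nw_n)$, so it annihilates $k$ for large $n$.

(b) Let $h=M'(z;w)$. The nonnegative functions $t\mapsto\int k\,d\mu_{z+tw}$ and $t\mapsto u_{z+tw}(x)$, for $x\in Z(z)$, vanish at $t=0$, and hence so do their derivatives. Thus $\langle Ah-w,k\rangle=0$ and $h=0$ on $Z(z)$. Suppose $x\in Z(z)\setminus S(z)$ and take $w=\delta_x$. Then $\|h\|^2\le h(x)=0$, so $k(x)=0$ for all $k$ as in the statement. A bump function at $x$ contradicts this. ■

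Theorem 1.1 will follow from the next result.

Theorem 2.1 *Assume (B) and the following condition:*

(H) *for every $r>0$ there is a dense set of $p\in X^*$ such that every two-sided point of the form $p+g$, with $\|g\|_{L^s}\le r$, is a strict point.*

*Then the conclusions of Theorem 1.1 hold.*

We need two lemmas. Put $\Psi(z)=z+B(M(z))$. The solutions $y$ of (1) correspond to the solutions of $\Psi(z)=p$ through $y=M(z)$ and $z=p-B(y)$. The embedding $L^s\subset X^*$ is compact, so $B$ is a compact mapping and each $\nabla B(y)$ is a compact operator. The first lemma combines Smale's finite-dimensional reduction with the area formula.

Lemma 2.2 *For every $p\in X^*$ and $\varepsilon>0$ there is $g$ with $\|g\|_{L^s}<\varepsilon$ such that every solution of $\Psi(z)=p+g$ is a two-sided point at which the mapping*
$$w\mapsto w+\nabla B(M(z))M'(z;w)$$
*has dense range.*

*Proof.* Choose linearly independent $e_i\in\mathcal C_c^\infty(\Omega)$ whose span is dense in $X^*$, with $\sum\|e_i\|_{L^s}<\varepsilon$. Let $P_n$ be the orthogonal projection of $X^*$ onto $L_n=\operatorname{span}\{e_1,\dots,e_n\}$. The continuous functions
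$$\varepsilon_n(z)=\|(I-P_n)\nabla B(M(z))\|$$
tend to zero pointwise. By (I), the open set $\{\varepsilon_n<1/2\}$ is covered by countably many open sets $O$ on each of which
$$H_n(z)=z+(I-P_n)B(M(z))$$
is a bi-Lipschitz homeomorphism onto an open set. Let $\zeta:H_n(O)\to O$ be its inverse. The locally Lipschitz mapping
$$\Theta(\eta):=\Psi(\zeta(\eta))=\eta+P_nB(M(\zeta(\eta)))$$
preserves the cosets of $L_n$.

Let $E$ be the Borel set of those $\eta$ at which either $(\zeta,M\circ\zeta)$ is not differentiable along $L_n$, or the derivative of $\Theta$ along $L_n$ is singular. Rademacher's theorem holds for Hilbert-space-valued mappings on $L_n$. Together with the area formula, it shows that $\Theta(E)$ meets each coset of $L_n$ in a Lebesgue null set. The set $\Theta(E)$ is analytic, hence universally measurable. By Fubini's theorem, $p+\sum\xi_ie_i\notin\Theta(E)$ for almost every $\xi\in[0,1]^{\mathbb N}$. Choose $\xi$ with this property for all the countably many pairs $(n,O)$, and put $g=\sum\xi_ie_i$.

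Let $\Psi(z)=p+g$ and $K=\nabla B(M(z))$. For every large $n$, the point $z$ lies in some $O$, and $\eta=H_n(z)\notin E$. For $l\in L_n$ let $w$ be the derivative of $\zeta$ at $\eta$ in the direction $l$. Since $M$ is Lipschitz, $M'(z;w)$ exists and equals the corresponding derivative of $M\circ\zeta$. Differentiating $H_n\circ\zeta=\mathrm{id}$ gives
$$w+(I-P_n)KM'(z;w)=l,\qquad\text{whence}\qquad\|w-l\|\le2\varepsilon_n(z)\|l\|.$$
Thus the directions in which $M'(z;\cdot)$ exists are dense. They form a closed set, because $M$ is Lipschitz, so $z$ is a two-sided point. Finally, $w+KM'(z;w)$ is the derivative of $\Theta$ in the direction $l$, and it runs through $L_n$ as $l$ does. ■

Lemma 2.3 *Let $z$ be a strict point, $y=M(z)$ and $K=\nabla B(y)$. If $I+KD$ has dense range, then $F$ is strongly regular at $y$ for $\Psi(z)$.*

*Proof.* Using the polar decomposition, write $K=K_1K_2$ with compact $K_2:X\to X$ and $K_1:X\to X^*$. By the Fredholm alternative $I+K_1K_2D$ is invertible, and therefore so is $T=I+K_2DK_1$.

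The linearization of (1) at $y$, with load $z'+B(y)$, is $y'=M(z'-K(y'-y))$. The Lipschitz substitutions $\xi=K_2(y'-y)$ and $y'=M(z'-K_1\xi)$ make it equivalent to
$$T\xi=h(z',\xi):=K_2\big(M(z'-K_1\xi)-y+DK_1\xi\big).$$
We claim that $\operatorname{lip}_\xi h(z,0)=0$. Take $z_n\to z$, $\xi_n\to0$, $t_n\downarrow0$ and unit vectors $k_n$. Along a subsequence, $K_1k_n$ converges in norm. Since $z$ is a strict point and $K_2$ is compact,
$$\big(h(z_n,\xi_n+t_nk_n)-h(z_n,\xi_n)\big)/t_n\to0$$
in norm along that subsequence. This proves the claim, and (I) and (II) complete the proof. ■

*Proof of Theorem 2.1.* Let $p_n\to p$ and let $y_n$ be solutions for $p_n$ with $\|y_n\|\le R$. Since $y_n=M(p_n-B(y_n))$ and $B$ is compact, a subsequence converges to a solution for $p$. Strong regularity persists at nearby points of $\operatorname{gph}F$, so the $R$-regular loads form an open set. For such a load the solutions in the ball form a compact set of isolated points, which is finite.

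For density, let $r=1+\sup_{\|y\|\le R}\|B(y)\|_{L^s}$. Take $p$ as in (H), and $g$ as in Lemma 2.2 with an arbitrarily small $\varepsilon<1$. If $y$ is a solution for $p+g$ with $\|y\|\le R$, then $z=p+g-B(y)$ is a two-sided point, hence a strict point, and Lemma 2.3 applies. So $p+g$ is $R$-regular.

If $F^{-1}$ maps bounded sets into bounded sets, one $R$ serves for all loads in a given ball. By the compactness just shown, near a regular load every solution belongs to one of finitely many single-valued localizations. This gives the last assertion. ■

## 3. Contact sets of zero capacity

Subtracting $AW$ from the load amounts to raising the obstacle by $W$. We first record bounds that do not depend on the roughness of $W$. They hold for all $m>d/2$.

Lemma 3.1 *For every $r>0$ there are $b_0,c_0>0$ and a compact set $\Omega_0\subset\Omega$ with the following property. Let $W\in X$, $|W|\le b_0$, $\|f\|_{L^s}\le r$ and $z=f-AW$. Then $v=u_z+W$ satisfies $v\ge W$ and*
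$$Z(z)=\{v=W\}\subset\Omega_0,\qquad(-\Delta)^mv=\mu_z+f-(-\Delta)^m\psi,\qquad\|v\|_{H^m}+\mu_z(\Omega)\le c_0.$$

*Proof.* Choose $b_0$ with $\psi+2b_0<0$ on $\partial\Omega$, and $y_1\in\mathcal C_c^\infty(\Omega)$ with $y_1\ge\psi+2b_0$. The function $y=M(z)+W=v+\psi$ satisfies $Ay=f+\mu_z$, and $y\le\psi+b_0$ on $Z(z)$. Hence
$$0\le b_0\,\mu_z(\Omega)\le\langle Ay-f,y_1-y\rangle,$$
which bounds first $\|y\|$ and then $\mu_z(\Omega)$. The functions $y$ are therefore equicontinuous. They vanish on $\partial\Omega$, so $Z(z)$ stays a fixed distance from $\partial\Omega$. ■

We write $\operatorname{cap}$ for the $H^1(\mathbb R^d)$-capacity. It is countably subadditive and outer regular, and for $d\ge2$ it vanishes on countable sets.

Theorem 3.1 *Let $m=2$ and $d\in\{2,3\}$. For all $p$ in a residual subset of $X^*$,*
$$\operatorname{cap}Z(p+g)=0\qquad\text{for every }g\in L^s(\Omega).$$

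*Proof.* The set $\{z\mid\operatorname{cap}Z(z)<\varepsilon\}$ is open, and closed balls of $L^s$ are compact in $X^*$. Hence
$$\{p\mid\operatorname{cap}Z(p+g)<\varepsilon\text{ whenever }\|g\|_{L^s}\le r\}$$
is open. By Baire's theorem it suffices to show that this set is dense for all $r,\varepsilon>0$. Since $L^s$ is dense in $X^*$ and $r$ is arbitrary, it is enough to find $W\in X$ such that
$$\|W\|<\varepsilon\quad\text{and}\quad\operatorname{cap}Z(f-AW)<\varepsilon\ \text{ whenever }\|f\|_{L^s}\le r. \tag{4}$$
We use the notation of Lemma 3.1 and write $\mu=\mu_z$. Fix a compact $\Omega_1\subset\Omega$ containing $\Omega_0$ in its interior. The constants $c,c_1$ below do not depend on $W$ or $f$.

*Step 1: the potential representation.* The fundamental solution of $\Delta^2$ is
$$\Gamma(x)=\frac{|x|^2\log|x|}{8\pi}\quad(d=2),\qquad\Gamma(x)=-\frac{|x|}{8\pi}\quad(d=3).$$
Write $v=\Gamma*\mu+\varphi$. By interior elliptic estimates the functions $\varphi$ are bounded in $W^{4,s}_{\rm loc}(\Omega)$. Since $s>d/2$, they are relatively compact in $\mathcal C^2(\Omega_1)$. For a unit vector $e$, the derivative $8\pi\,\partial_{ee}\Gamma(x)$ equals
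$$2\log|x|+1+\frac{2(x\cdot e)^2}{|x|^2}\quad(d=2),\qquad-\frac1{|x|}\Big(1-\frac{(x\cdot e)^2}{|x|^2}\Big)\quad(d=3).$$
Both expressions are bounded above on bounded sets, so
$$D^2v\le c_1I\quad\text{in }\operatorname{int}\Omega_1. \tag{5}$$

Let $G(x)=\log(10\operatorname{diam}\Omega/|x|)$ for $d=2$ and $G(x)=1/|x|$ for $d=3$, and put $U=G*\mu$. The classical weak-type inequality for potentials (see Adams and Hedberg, 1996) gives
$$\operatorname{cap}\{x\in\Omega\mid U(x)\ge t\}\le c\,\mu(\Omega)/t. \tag{6}$$
For $0<|x|\le\operatorname{diam}\Omega$ and $|h|\le\operatorname{diam}\Omega$ we have
$$|D^2\Gamma(x)|\le cG(x),\qquad|\Gamma(x+h)-\Gamma(x)-\nabla\Gamma(x)\cdot h|\le cG(x)|h|^2.$$
The second estimate follows from the first when $|h|\le|x|/2$, and by bounding the three terms separately otherwise. By dominated convergence, $v$ has a second-order Taylor expansion at every $x\in\Omega_0$ with $U(x)<\infty$, and its Hessian there satisfies
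$$H(x)=D^2\varphi(x)+\int D^2\Gamma(x-\xi)\,d\mu(\xi),\qquad|H(x)|\le c(1+U(x)). \tag{7}$$

*Step 2: construction of $W$.* We place sharply curved caps along the walls of a fine grid. Take $\Lambda>c_1$, $\kappa\in(0,1)$ and a small $\rho>0$, and put $\sigma=\kappa\rho$ and $b=\Lambda\sigma^2/2$. Let $\Sigma$ be the set of points of $\Omega_1$ having a coordinate in $\rho\mathbb Z$. Choose a finite set $\mathcal T\subset\Sigma$ such that every point of $\Sigma$ is within $\sigma/2$ of $\mathcal T$, and define
$$Q_a(x)=b-\tfrac\Lambda2|x-a|^2,\qquad W_0=\max\{0,\ \max_{a\in\mathcal T}Q_a\}.$$
Then $W_0\ge3b/4$ on $\Sigma$. Let $g_0=\frac\Lambda2|x|^2-W_0$, let $g_1$ be the convex envelope of $g_0$ on $\mathbb R^d$, and put
$$W=\tfrac\Lambda2|x|^2-g_1.$$
Clearly $W_0\le W\le b$.

Since $g_0$ grows quadratically, each value $g_1(x)$ is attained as $\sum\theta_ig_0(x_i)$ for some convex combination $x=\sum\theta_ix_i$. The function $g_0$ is a minimum of quadratics with Hessians at most $2\Lambda I$. Translating all the $x_i$ by $\pm h$ therefore gives
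$$0\le g_1(x+h)+g_1(x-h)-2g_1(x)\le2\Lambda|h|^2.$$
Thus $W\in\mathcal C^{1,1}$ and $-\Lambda I\le D^2W\le\Lambda I$.

If $\operatorname{dist}(x,\mathcal T)\ge2\sigma$, then $W_0\le\frac\Lambda2|\cdot-x|^2$. This inequality says that a certain affine function lies below $g_0$, so it also holds for $W$, and $W(x)=0$. For small $\rho$, then, $W\le b_0$ and the support of $W$ is a compact subset of $\Omega$ of measure at most $c\kappa$. Hence $W\in X$ and
$$\|W\|^2\le c\Lambda^2\kappa. \tag{8}$$

*Step 3: where contact can occur.* Let $x\in Z(z)$, so that $v\ge W$ with equality at $x$. Suppose $W(x)>W_0(x)$. Then $g_1$ is affine on a segment centered at $x$, and for small $h$ along this segment
$$v(x+h)+v(x-h)-2v(x)\ge\Lambda|h|^2,$$
contrary to (5). Therefore
$$Z(z)\subset Z_*\cup\bigcup_{a\in\mathcal T}Z_a,\qquad Z_*=\Omega_0\cap\{v=0\},\quad Z_a=\Omega_0\cap\{v=Q_a\}.$$

Let $x\in Z_a$ and suppose $c(1+U(x))<\Lambda$, with $c$ from (7). The nonnegative function $v-Q_a$ vanishes at $x$ and has the positive definite Hessian $H(x)+\Lambda I$ there. So $x$ is isolated in $Z_a$, and there are only countably many such points. By (6), for large $\Lambda$,
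$$\operatorname{cap}\bigcup_{a\in\mathcal T}Z_a\le c/\Lambda. \tag{9}$$

*Step 4: contact between the walls.* We show that, for fixed $\Lambda$ and $\kappa$,
$$\sup_{\|f\|_{L^s}\le r}\operatorname{cap}Z_*\to0\qquad\text{as }\rho\to0. \tag{10}$$
Take $\rho_n\to0$ and any admissible $f_n$, and mark the associated objects with the index $n$. After passing to a subsequence, $\mu_n\to\mu$ weakly as measures and $\varphi_n\to\varphi$ in $\mathcal C^2(\Omega_1)$. Then $v_n\to v=\Gamma*\mu+\varphi\ge0$ uniformly on $\Omega_1$, and (7) applies to this limit as well. Let $Z_\infty$ be the set of cluster points of sequences chosen from the sets $Z_{*,n}$. It is a compact subset of $\Omega_0\cap\{v=0\}$. We prove that it is countable.

Let $x\in Z_\infty$ not be an atom of $\mu$, and put $\theta=\Lambda\kappa^2/(2d)$. We claim that for every unit vector $e$,
$$\partial_{ee}\varphi(x)+\int\partial_{ee}\Gamma(x-\xi)\,d\mu(\xi)\ge\theta. \tag{11}$$
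Extend $\partial_{ee}\Gamma$ to the origin so that it is upper semicontinuous. Being bounded above, it is a decreasing limit of continuous functions on bounded sets. Hence the left side of (11) is jointly upper semicontinuous in $(x,\mu,\varphi)$.

If (11) fails, it follows that $\partial_{ee}v_n\le\theta$ on a fixed ball about $x$ for all large $n$. Along a subsequence, take $x_n\in Z_{*,n}$ with $x_n\to x$. Some coordinate of $e$ has modulus at least $d^{-1/2}$. Hence there are $t',t''\in[0,\sqrt d\,\rho_n]$ such that $x_n+t'e$ and $x_n-t''e$ belong to $\Sigma_n$. At these two points $v_n\ge3b_n/4$. Concavity of $t\mapsto v_n(x_n+te)-\theta t^2/2$ gives
$$0=v_n(x_n)\ge\tfrac34b_n-\tfrac\theta2t't''\ge\big(\tfrac38-\tfrac14\big)\Lambda\kappa^2\rho_n^2>0.$$
This contradiction proves (11).

Summing (11) over an orthonormal basis gives $\int\Delta\Gamma(x-\xi)\,d\mu(\xi)>-\infty$, that is, $U(x)<\infty$. By (7) and (11), $x$ is an isolated zero of $v$. So $Z_\infty$ consists of atoms of $\mu$ and isolated zeros of $v$. It is therefore countable and has neighborhoods of arbitrarily small capacity. Each of these contains $Z_{*,n}$ for large $n$, and (10) follows.

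To obtain (4), choose first $\Lambda$ large in (9), then $\kappa$ small in (8), and finally $\rho$ small in (10). ■

We now use Hedberg's spectral synthesis theorem (Adams and Hedberg, 1996, Theorem 9.1.3):

(III) *Let $E\subset\mathbb R^d$ be compact and $k\in H^m(\mathbb R^d)$. Suppose that, for each $|\beta|\le m-1$, the quasicontinuous representative of $D^\beta k$ vanishes on $E$ outside a set of zero $H^{m-|\beta|}$-capacity. Then $\eta_jk\to k$ in $H^m$ for some $\eta_j\in\mathcal C_c^\infty(\mathbb R^d\setminus E)$ with $0\le\eta_j\le1$.*

For $E\subset\Omega$ and $k\in H^m(\Omega)$, we apply this to $\chi k$, where $\chi\in\mathcal C_c^\infty(\Omega)$ takes values in $[0,1]$ and equals one near $E$. The approximations $(1-\chi)k+\eta_j\chi k$ vanish near $E$ and agree with $k$ near $\partial\Omega$.

*Proof of Theorem 1.1(a).* We verify (H) for the loads $p$ of Theorem 3.1. Let $z=p+g$ be a two-sided point, and put $X_z=\{k\in X\mid k=0\text{ on }Z(z)\}$. Since $\operatorname{cap}Z(z)=0$, the condition on first derivatives in (III) is void. So the functions vanishing near $Z(z)$ are dense in $X_z$. By Lemma 2.1, every weak cluster point $h$ of (3) belongs to $X_z$ and satisfies $\langle Ah-w,k\rangle=0$ for all $k\in X_z$. Thus $h$ is the orthogonal projection of $A^{-1}w$ onto $X_z$, and $z$ is a strict point. ■

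## 4. Dimension one

*Proof of Theorem 1.1(b).* For $m=1$, only the values of $k$ enter (III). The preceding proof then shows that every two-sided point is a strict point. Let $m\ge3$, so that $X\subset\mathcal C^{2,1/2}(\bar\Omega)$. We verify (H) in three steps.

*Step 1: finite contact sets.* In Lemma 3.1 take
$$W=\varepsilon\lambda^{-m}\chi(x)\sin\lambda x,$$
where $\chi\in\mathcal C_c^\infty(\Omega)$ equals one near $\Omega_0$ and $\lambda$ is large. Then $\|W\|\le c\varepsilon$. Since $v^{(2m)}$ is a measure of bounded variation norm, $v\in\mathcal C^{2m-2}$ and its derivatives up to order $2m-1\ge m+2$ are bounded independently of $\lambda$ and $f$.

Suppose that the zeros of $u_z=v-W$ accumulate at $x$. By Rolle's theorem, so do those of $u_z^{(m+1)}$. Hence $|W^{(m+1)}(x)|\le c$ and, on taking difference quotients along these zeros, $|W^{(m+2)}(x)|\le c$. For large $\lambda$ this contradicts
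$$\Big(\frac{W^{(m+1)}(x)}{\varepsilon\lambda}\Big)^2+\Big(\frac{W^{(m+2)}(x)}{\varepsilon\lambda^2}\Big)^2=1.$$
Since $L^s$ is dense in $X^*$, for every $r$ there is thus a dense set of $p$ such that $Z(z)$ is finite and $u_z\in\mathcal C^4$ whenever $z=p+g$ with $\|g\|_{L^s}\le r$. Let such a $z$ be a two-sided point. By Lemma 2.1(b), $\mu_z=\sum\alpha_i\delta_{\tau_i}$, where the $\tau_i$ are all the contact points and every $\alpha_i$ is positive.

*Step 2: nondegeneracy.* Suppose that $u_z''(\tau)=0$ at a contact point $\tau$. As $u_z\ge0$, we have $u_z(x)\le c(x-\tau)^4$ near $\tau$. Take a nonnegative $k\in\mathcal C_c^\infty(\Omega)$ that vanishes on $Z(z)$ and equals $(x-\tau)^2$ near $\tau$. Put $w=-Ak$ and $h=M'(z;w)$. By Lemma 2.1,
$$\|h+k\|^2=\langle Ah-w,h\rangle+\langle Ah-w,k\rangle\le0,$$
so $h=-k$. Now (2) gives $u_{z+tw}(\tau)=o(t^2)$. Also, for small $t>0$, the function $(u_{z+tw}-u_z)/t$ has second derivative at most $-1$ on a fixed neighborhood of $\tau$. Hence, for small $\sigma$,
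$$0\le u_{z+tw}(\tau+\sigma)+u_{z+tw}(\tau-\sigma)\le2c\sigma^4-t\sigma^2+o(t^2).$$
The choice $\sigma^2=t/(4c)$ gives a contradiction. So $u_z''(\tau_i)>0$ for all $i$.

*Step 3: smoothness of $M$.* Consider the $\mathcal C^1$ system
$$Ay-\sum\alpha_i\delta_{\tau_i}=z,\qquad(y-\psi)(\tau_i)=0,\qquad(y-\psi)'(\tau_i)=0$$
in the unknowns $(y,\alpha,\tau)$. Its derivative is a Fredholm operator of index zero. An element $(h,\dot\alpha,\dot\tau)$ of the kernel satisfies $h(\tau_i)=0$ and $h'(\tau_i)=-u_z''(\tau_i)\dot\tau_i$, and therefore
$$\|h\|^2=-\sum\alpha_iu_z''(\tau_i)\dot\tau_i^2.$$
So the kernel is trivial, and the classical implicit function theorem gives a $\mathcal C^1$ solution for data near $z$. Along this solution $\alpha_i>0$, and $y-\psi$ is convex near each $\tau_i$ and positive elsewhere. Hence its first component is the value of $M$. Thus $M$ is $\mathcal C^1$ near $z$, and $z$ is a strict point. ■

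## 5. The exceptional order

Let $m=\lfloor d/2\rfloor+2$. Then $X\subset\mathcal C^{1,1/4}(\bar\Omega)$, while a point has zero $H^j$-capacity for $1\le j\le m-2$. So the energy controls the slope at a contact point, and yet that point can be widened into a contact region by an arbitrarily small change of the load.

*Proof of Theorem 1.2.* Assume $0\in\Omega$.

*Step 1: the operator.* Let
$$X_0=\{h\in X\mid h(0)=0\},\qquad X_1=\{h\in X_0\mid\nabla h(0)=0\}.$$
Choose a point $x_0\in\Omega$ at which some element of $X_0$ orthogonal to $X_1$ does not vanish. The functional $\delta_{x_0}$ has larger norm on $X_0$ than on $X_1$. So for a suitable $\kappa>0$ and $\ell=\sqrt\kappa\,\delta_{x_0}$, the form $\|h\|^2-\ell(h)^2$ is coercive on $X_1$ and negative at some $h_0\in X_0$.

Let $\omega$ be $-\kappa$ times a mollifier centered at $x_0$. As the mollifier narrows, multiplication by $\omega$ tends to $-\ell\otimes\ell$ in $\mathcal L(X,X^*)$. We can therefore fix $\omega$ so that $L=A+\omega$ is coercive on $X_1$, $\langle Lh_0,h_0\rangle<0$, and $A_0=L+\ell\otimes\ell$ is coercive on $X$.

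If $h$ and $\nabla h$ vanish at a point of the ball $\{|x|<\delta\}$, then $\operatorname{dist}(h,X_1)\le c\delta^{1/4}\|h\|$. Fix $\delta$ so small that
$$\langle Lh,h\rangle>0\quad\text{for every such }h\ne0. \tag{12}$$

From now on $M$, $u_z$, $\mu_z$, $Z$ and $S$ are defined with $A_0$ in place of $A$. Lemma 2.1(a) used only symmetry and coercivity, so it remains valid, with $\langle A_0h,h\rangle$ in place of $\|h\|^2$.

*Step 2: reduction to one variable.* Write $X^*=E\oplus\mathbb R\ell$ with $E$ closed, and put
$$\phi(e,\sigma)=\sigma-\ell(M(e+\sigma\ell)).$$
The solutions of (1) for $p=e+t\ell$ correspond bijectively to the roots of $\phi(e,\sigma)=t$, through $y=M(e+\sigma\ell)$ and $\sigma=t+\ell(y)$. Let
$$J_p(y)=\tfrac12\langle Ly,y\rangle-\langle p,y\rangle,\qquad\Phi_p(\sigma)=\min_{y\in C}\big\{J_p(y)+\tfrac12(\ell(y)+t-\sigma)^2\big\}.$$
The minimum is attained at $M(e+\sigma\ell)$, and $\Phi_p'=\phi(e,\cdot)-t$. We have $\Phi_p(t+\ell(y))\le J_p(y)$ for all $y\in C$, with equality at solutions. Hence each local minimizer of $\Phi_p$ gives a local minimizer of $J_p$ over $C$.

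Choose $\bar y\in\mathcal C_c^\infty(\Omega)$ such that $\bar y-\psi$ equals $|x|^2$ near $0$ and is positive away from $0$. For $\alpha>0$, it solves (1) for $\bar p=L\bar y-\alpha\delta_0$. Since $|h_0(x)|\le c|x|$, there is a nonnegative $\chi\in\mathcal C_c^\infty(\Omega)$ such that $y_\tau=\bar y+\tau h_0+\tau^2\chi\in C$ for small $\tau$. Then
$$J_{\bar p}(y_\tau)-J_{\bar p}(\bar y)=\tau^2\big(\alpha\chi(0)+\tfrac12\langle Lh_0,h_0\rangle\big)+o(\tau^2).$$
Fix $\alpha$ so small that the bracket is negative, and write $\bar z=A_0\bar y-\alpha\delta_0=\bar e+\bar\sigma\ell$. Then $\bar\sigma$ is a critical point of $\Phi_{\bar p}$ but not a local minimizer. So $\phi(\bar e,\cdot)$ fails to be nondecreasing on every neighborhood of $\bar\sigma$.

Take an open ball $E_0$ about $\bar e$ and an open interval $I$ about $\bar\sigma$ such that $\mu_z\ne0$ and $Z(z)\subset\{|x|<\delta\}$ for all $z\in E_0+I\ell$. There are rational $\sigma_1<\sigma_2$ in $I$ with $\phi(\bar e,\sigma_1)>\phi(\bar e,\sigma_2)$. For $a<b$ in $I$ define the open set
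$$\mathcal U_{ab}=\{e+t\ell\mid e\in E_0,\ \phi(e,a)>t>\phi(e,b)\}.$$
We take $\mathcal U=\mathcal U_{\sigma_1\sigma_2}$, which is nonempty.

*Step 3: rising points are dense.* Call a point of $E_0\times I$ *rising* when $\phi$ is strictly increasing in its second variable on a product neighborhood of that point.

Let $z\in E_0+I\ell$ and choose $x\in Z(z)$. Then $u_z(x)=0$ and $\nabla u_z(x)=0$, and (III) applies to the set $\{x\}$. It yields $y'\in C$, arbitrarily close to $M(z)$, such that $y'=\psi$ on $Z(z)$ and on a small ball about $x$. Let $\mu'$ be $\mu_z$ plus a small positive multiple of Lebesgue measure on that ball. Then $z'=A_0y'-\mu'$ is arbitrarily close to $z$, we have $M(z')=y'$, and $S(z')$ contains the ball.

If $z'$ were not rising, there would be $z_n\to z'$ and $t_n\downarrow0$ such that the quotients (3), with $w_n=\ell$, satisfy $\ell(h_n)\ge1$. A weak cluster point $h$ has $\ell(h)\ge1$. By Lemma 2.1(a), it vanishes on the ball and
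$$\langle Lh,h\rangle=\langle A_0h,h\rangle-\ell(h)^2\le\ell(h)-\ell(h)^2\le0.$$
This contradicts (12). So the rising points are dense in $E_0\times I$.

*Step 4: assertion (a).* Let $p=e+t\ell\in\mathcal U$. Let $\sigma$ be the smallest root of $\phi(e,\cdot)=t$ in $[\sigma_1,\sigma_2]$, and let $y$ be the corresponding solution. Suppose that $F^{-1}$ has a single-valued localization around $(p,y)$. Then, for some small $\varepsilon>0$ and all $e'$ near $e$, the function $\phi(e',\cdot)$ is injective, hence strictly monotone, on $[\sigma-\varepsilon,\sigma+\varepsilon]$. Since $\phi(e,\sigma-\varepsilon)>\phi(e,\sigma)$, it is decreasing for $e'$ close enough to $e$. So there are no rising points near $(e,\sigma)$, contrary to Step 3.

*Step 5: assertion (b).* For rational $a<b$ in $I$, let $\mathcal U'_{ab}$ consist of those $e+t\ell\in\mathcal U_{ab}$ for which there are rational $a',b'$ with
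$$a<a'<b'<b,\qquad\phi(e,a')<t<\phi(e,b').$$
This set is open. It is also dense in $\mathcal U_{ab}$. Indeed, for $e+t\ell\in\mathcal U_{ab}$ take a root $\sigma\in(a,b)$ and a rising point $(e',\sigma')$ near $(e,\sigma)$. The load $e'+\phi(e',\sigma')\ell$ is close to $e+t\ell$ and belongs to $\mathcal U'_{ab}$.

Remove from $\mathcal U$ the countably many nowhere dense sets $\mathcal U_{ab}\setminus\mathcal U'_{ab}$, and let $p$ be a remaining load. Whenever $p\in\mathcal U_{ab}$ with $a,b$ rational, the interval $[a,b]$ contains disjoint rational intervals $[a,a']$ and $[b',b]$ with $p\in\mathcal U_{aa'}\cap\mathcal U_{b'b}$.

Starting from $[\sigma_1,\sigma_2]$, we obtain an infinite binary tree of nested compact intervals, each containing a root. Every branch yields a root, and different branches yield different roots. Finally, the gaps $(a',b')$ are pairwise disjoint. Each contains a local minimizer of $\Phi_p$, because $\Phi_p'(a')<0<\Phi_p'(b')$. ■

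The closest earlier work concerns the differentiability of the solution mapping of monotone obstacle problems. Mignot (1976) proved directional differentiability for second-order problems. For these, Rauls and Wachsmuth (2020) characterize Gâteaux differentiability by strict complementarity; Lemma 2.1(b) is an analogue of one half of that result. Rao and Sokołowski (1993) studied the projection in $H_0^2$, and Christof and Wachsmuth (2020) give abstract differentiability criteria in terms of second subderivatives. The potential representation and the one-sided bound (5) go back to the regularity theory of Frehse (1973) and of Caffarelli and Friedman (1979). The passage from $W_0$ to $W$ is a regularization of the type introduced by Lasry and Lions (1986).

Theorems 1.1 and 1.2 settle the question for fourth-order problems in dimensions $d\le3$, and for all even orders when $d=1$. They do not decide the remaining pairs $(d,m)$, such as $d=2$, $m\ge4$. Genericity here always refers to the norm of $X^*$, and we make no claim of density in stronger topologies.
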